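# On the Value of the Robust Optimal Stopping Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Yao proved that, for a non-dominated class of probabilities that is weakly stable under pasting, the upper Snell envelope $\overline Z$ of a reward process $Y$ is a supermartingale under the associated nonlinear expectation, and a martingale until it first meets $Y$. The meeting time is therefore optimal, and the controller-stopper game has a value. We give a short, self-contained proof. It rests on one inequality, obtained by granting the stopper full foresight over a deterministic time interval. Summed along a grid, this inequality produces a single error term, which vanishes with the mesh. The proof uses no classical optimal stopping theory, no measurable selection and no approximating value processes. It also removes two hypotheses of the original theorem: the right-continuity of the augmented filtrations and the growth condition on the reward.

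**Keywords:** robust optimal stopping, controller-stopper game, nonlinear expectation, Snell envelope, weak stability under pasting, prophet bound.

## 1 Introduction

Let $\mathcal P$ be a set of possibly mutually singular probabilities on the space of continuous paths. A stopper picks a stopping time $\tau\in\mathcal T$ of the raw canonical filtration to maximize $\mathbb E_{\mathbb P}[Y_\tau]$, and an opponent picks $\mathbb P\in\mathcal P$ to minimize it. We reprove the main result of Bayraktar and Yao [1, Theorem 5.1], which gives

$$
\sup_{\tau\in\mathcal T}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]
=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_{\tau^*}]
=\inf_{\mathbb P\in\mathcal P}\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau].
\tag{1.1}
$$

The time $\tau^*$ is the first contact of $Y$ with the upper Snell envelope $\overline Z$, the dynamic version of the right-hand side.

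The hard part is to show that $\overline Z$ is a submartingale up to $\tau^*$. In [1] this is done by pasting nearly optimal probabilities backwards along a discretized approximate hitting time. The classical Snell envelope under the pasted probability is then compared with $\overline Z$, the estimates are carried back to the original probability, and five parameters are sent to their limits.

We use instead the following *prophet bound*, valid for every $\mathbb P\in\mathcal P$ and all deterministic $s<u$:

$$
\overline Z_s\le \mathbb E_{\mathbb P}\Big[\,\overline Z_u\vee\sup_{r\in[s,u]}Y_r\ \Big|\ \mathcal F_s\Big].
\tag{1.2}
$$

It follows from pasting at the single time $u$, and it involves no stopping times. Apply it on the successive cells of a grid. As long as the maximum in (1.2) equals $\overline Z_u$, the inequalities telescope. We stop at the first cell where it does not, so only that cell contributes an error, and the error is at most the oscillation of $\overline Z$ over the cell. When the grid is fine, such a cell cannot occur much before $\tau^*$. One passage to the limit finishes the argument.

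Every assumption we make is made in [1]. Two assumptions of [1] become unnecessary. The augmented filtrations need not be right-continuous, because no classical Snell envelope is formed. The reward needs no growth condition, because the last step takes place under one fixed probability.

**Relevant Literature.** The martingale approach to optimal stopping goes back to Snell [14] and El Karoui [5]. Karatzas and Zamfirescu [8] applied it to games in which the opponent controls the drift. For non-dominated classes, Ekren, Touzi and Zhang [4] solved the problem in which the two players cooperate.

We know of three other routes to results of type (1.1).

- Nutz and Zhang [11] treat bounded rewards. They rely on the tower property of [10], which rests on measurable selection, and approximate the game by discrete-time games.
- Bayraktar and Yao [2] adapt that approximation to robust Dynkin games. Their argument also avoids the two assumptions removed here. It requires pasting and continuity hypotheses for a whole sequence of approximating value processes, as well as continuous payoffs, and it ends with three successive limits.
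- Perninge [12, 13] proves optimality of the first contact time for possibly degenerate controlled SDEs, using control randomization and BSDEs with constrained jumps.

Three ingredients below come from [1] and are proved again here in shorter form. They are the countable family of stopping times (Lemma A.1), the pasting of local near-minimizers (in Proposition 4.2), and the continuity estimate (Proposition 4.3, see also [4]). Comparing a stopper with a prophet is a classical idea of Krengel and Sucheston [9]; see the survey [7]. The new point, as far as we know, is that the crude bound (1.2) already forces the submartingale property up to $\tau^*$.

Sections 2 and 3 fix the notation and the assumptions. Section 4 states the inequalities satisfied by $\overline Z$, and Section 5 states the theorem. Section 6 gives an example not covered by [1]. The proofs are in Section 7, and one lemma is in the Appendix.

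## 2 Notation and Preliminaries

Fix $d\in\mathbb N$ and $T\in(0,\infty)$. For $t\in[0,T]$, let $\Omega^t$ be the space of continuous paths $x:[t,T]\to\mathbb R^d$ with $x(t)=0$, under the uniform norm. Let $B^t$ be its canonical process and $\mathbf F^t=\{\mathcal F^t_s\}_{s\in[t,T]}$ the raw filtration of $B^t$. Then $\mathcal F^t_T$ is the Borel $\sigma$-field.

We write $\mathcal T^t$ for the $[t,T]$-valued $\mathbf F^t$-stopping times and $\mathcal T^t_s$ for those with values in $[s,T]$. A stopping time is *simple* if it takes finitely many values. Set

$$
\|x\|_{t,s}:=\sup_{r\in[t,s]}|x(r)|,\qquad O^s_\delta(x):=\{x'\in\Omega^t:\|x'-x\|_{t,s}<\delta\}\in\mathcal F^t_s .
$$

For a process $X$, let $X_*:=\sup_r|X_r|$. The superscript $t=0$ is omitted, and $\mathbf 0$ is the null path. A *modulus* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0+)=0$.

### 2.1 Concatenation and Shifts

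Let $t\le s$, $x\in\Omega^t$ and $y\in\Omega^s$. The path $x\otimes_s y\in\Omega^t$ equals $x$ on $[t,s]$ and $x(s)+y$ on $[s,T]$. Concatenation is associative. Put $\Pi^t_s(x):=(x-x(s))|_{[s,T]}\in\Omega^s$. The shifts of a random variable $\xi$ and of a process $X$ on $\Omega^t$ are

$$
\xi^{s,x}(y):=\xi(x\otimes_s y),\qquad X^{s,x}_r(y):=X_r(x\otimes_s y),\quad r\in[s,T].
$$

The symbol $X^{s,x}_\zeta$ means $(X^{s,x})_\zeta$.

We recall Galmarino's test [3, Chapter IV]. A Borel function on $\Omega^t$ is $\mathcal F^t_s$-measurable if and only if it depends only on the path on $[t,s]$. A Borel map $\tau:\Omega^t\to[t,T]$ is a stopping time if and only if $\tau(x')=\tau(x)$ whenever $x'=x$ on $[t,\tau(x)]$. Three consequences are immediate:

- Shifts of adapted processes are adapted.
- If $\zeta\in\mathcal T^s$, then $\zeta\circ\Pi^t_s\in\mathcal T^t_s$.
- For $\tau\in\mathcal T^t$, we have $\tau^{s,x}\equiv\tau(x)$ if $\tau(x)\le s$, and $\tau^{s,x}\in\mathcal T^s$ if $\tau(x)\ge s$.

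### 2.2 Regular Conditional Probability Distributions

For a probability $\mathbb P$ on $\Omega^t$, the regular conditional distributions given $\mathcal F^t_s$ [15, Theorem 1.3.4] yield probabilities $\{\mathbb P^{s,x}\}_{x\in\Omega^t}$ on $\Omega^s$ such that, for every Borel $\xi\in L^1(\mathbb P)$,

$$
\mathbb E_{\mathbb P^{s,x}}[\xi^{s,x}]=\mathbb E_{\mathbb P}[\xi\,|\,\mathcal F^t_s](x)\quad\text{for }\mathbb P\text{-a.e. }x.
\tag{2.1}
$$

Since $\mathcal F^t_t$ is trivial, we take $\mathbb P^{t,x}=\mathbb P$.

## 3 Weak Stability under Pasting

**Standing assumption on the reward.**

**(Y)** The process $Y$ is $\mathbf F$-adapted with right-continuous paths. For some modulus $\rho_0$, all $t_1\le t_2$ and all $\omega_1,\omega_2\in\Omega$,

$$
Y_{t_1}(\omega_1)-Y_{t_2}(\omega_2)\le\rho_0\big(t_2-t_1+\|\omega_1(\cdot\wedge t_1)-\omega_2(\cdot\wedge t_2)\|_{0,T}\big).
\tag{3.1}
$$

Taking $\omega_1=\omega_2$ and using right-continuity shows that every path of $Y$ is upper semicontinuous. Taking $t_1=t_2$ shows that $|Y^{t,\omega}_r-Y^{t,\omega'}_r|\le\rho_0(\|\omega-\omega'\|_{0,t})$.

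Hence, if $\mathbb P$ is a probability on $\Omega^t$ with $\mathbb E_{\mathbb P}[Y^{t,\mathbf 0}_*]<\infty$, then $Y^{t,\omega}_*\in L^1(\mathbb P)$ for every $\omega$. The stopper's value against $\mathbb P$,

$$
V_t(\omega,\mathbb P):=\sup_{\tau\in\mathcal T^t}\mathbb E_{\mathbb P}[Y^{t,\omega}_\tau],
$$

is then finite and satisfies

$$
|V_t(\omega,\mathbb P)-V_t(\omega',\mathbb P)|\le\rho_0(\|\omega-\omega'\|_{0,t}).
\tag{3.2}
$$

**Standing assumptions on the probability class.**

**(P0)** For each $(t,\omega)\in[0,T]\times\Omega$, $\mathcal P(t,\omega)$ is a nonempty set of probabilities $\mathbb P$ on $\Omega^t$ with $\mathbb E_{\mathbb P}[Y^{t,\mathbf 0}_*]<\infty$. It depends on $\omega$ only through $\omega|_{[0,t]}$. We write $\mathcal P:=\mathcal P(0,\mathbf 0)$.

There is a modulus $\widehat\rho_0$ such that the following hold for all $t<s\le T$, $\omega\in\Omega$ and $\mathbb P\in\mathcal P(t,\omega)$.

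**(P1)** Every Borel set containing $\{x\in\Omega^t:\mathbb P^{s,x}\in\mathcal P(s,\omega\otimes_t x)\}$ has $\mathbb P$-measure one.

**(P2)** Let $\delta>0$ be rational, and let $A_0,\dots,A_\lambda$ be an $\mathcal F^t_s$-measurable partition of $\Omega^t$. For $j\ge1$, suppose that $A_j\subset O^s_\delta(x_j)$ and $\mathbb P_j\in\mathcal P(s,\omega\otimes_t x_j)$. Then some $\widehat{\mathbb P}\in\mathcal P(t,\omega)$ agrees with $\mathbb P$ on $\mathcal F^t_s$ and on the Borel subsets of $A_0$, and satisfies

$$
\mathbb E_{\widehat{\mathbb P}}\big[\mathbf 1_{A\cap A_j}Y^{t,\omega}_\tau\big]\le\int_{A\cap A_j}\big(V_s(\omega\otimes_t x,\mathbb P_j)+\widehat\rho_0(\delta)\big)\,\mathbb P(dx)
\tag{3.3}
$$

for all $j\ge1$, $A\in\mathcal F^t_s$ and $\tau\in\mathcal T^t_s$.

**Remark 3.1.** (1) These conditions hold under the hypotheses of [1]. There, right-continuity of $Y$ is part of Assumption 3.1, and nonemptiness of $\mathcal P(t,\omega)$ is implicit. Condition (P1) of [1] asks that the set displayed above contain a set of full measure for some extension of $\mathbb P$, which implies our form.

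(2) We use (P1) only as follows. Let $t\le s$, let $\eta$ be Borel, and let $\xi_1,\xi_2,\ldots\in L^1(\mathbb P)$ be Borel. Suppose that

$$
\eta(x)\le\sup_k\mathbb E_{\mathbb P^{s,x}}[\xi_k^{s,x}]\quad\text{whenever }\mathbb P^{s,x}\in\mathcal P(s,\omega\otimes_t x).
$$

Then $\eta\le\sup_k\mathbb E_{\mathbb P}[\xi_k|\mathcal F^t_s]$, $\mathbb P$-a.s. For $s>t$, apply (P1) to the union of the set where this conclusion holds and a Borel null set outside which (2.1) holds for all $\xi_k$. For $s=t$, use (P0).

## 4 Dynamic Programming Inequalities

The upper Snell envelope of $Y$ is

$$
\overline Z_t(\omega):=\inf_{\mathbb P\in\mathcal P(t,\omega)}V_t(\omega,\mathbb P).
$$

Clearly $Y\le\overline Z<\infty$ and $\overline Z_T=Y_T$. The next two assumptions carry the same numbers in [1]. They are in force from now on, together with (Y) and (P0)–(P2).

**Assumption 4.1.** For some modulus $\rho_1\ge\rho_0$ and all $t,\omega,\omega'$,

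$$
|\overline Z_t(\omega)-\overline Z_t(\omega')|\le\rho_1(\|\omega-\omega'\|_{0,t}).
$$

In particular, $\overline Z$ is adapted.

**Assumption 4.2.** For each $\alpha>0$ there is a modulus $\rho_\alpha$ such that

$$
\mathbb E_{\mathbb P}\big[\rho_1\big(\delta+2\|B^t\|_{t,(t+\delta)\wedge T}\big)\big]\le\rho_\alpha(\delta)
$$

whenever $t<T$, $\|\omega\|_{0,t}<\alpha$, $\mathbb P\in\mathcal P(t,\omega)$ and $\delta\in(0,T]$.

In the statements below, $(t,\omega)$ and $\mathbb P\in\mathcal P(t,\omega)$ are arbitrary, and we abbreviate

$$
\mathcal Y:=Y^{t,\omega},\qquad\mathcal Z:=\overline Z^{t,\omega},\qquad M_{s,u}:=\mathcal Z_u\vee\sup_{r\in[s,u]}\mathcal Y_r\quad(t\le s<u\le T).
$$

By right-continuity, $M_{s,u}$ is $\mathcal F^t_u$-measurable. Note that $\mathcal Z_t\equiv\overline Z_t(\omega)$.

The first inequality comes from conditioning.

**Proposition 4.1.** *For every simple $\nu\in\mathcal T^t$,*

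$$
|\mathcal Z_\nu|\le\mathbb E_{\mathbb P}[\mathcal Y_*\,|\,\mathcal F^t_\nu]\quad\mathbb P\text{-a.s.},\qquad\mathbb E_{\mathbb P}[\mathcal Z_\nu]\le V_t(\omega,\mathbb P).
$$

*In particular, the family $\{\mathcal Z_\nu:\nu\text{ simple}\}$ is uniformly integrable under $\mathbb P$.*

The second comes from pasting.

**Proposition 4.2 (prophet bound).** *For $t\le s<u\le T$, we have $\mathcal Z_s\le\mathbb E_{\mathbb P}[M_{s,u}\,|\,\mathcal F^t_s]$, $\mathbb P$-a.s.*

Together they give path regularity.

**Proposition 4.3.** *Every path of $\overline Z$ is continuous. Hence every path of $\overline Z-Y$ is right-continuous and lower semicontinuous.*

We can then pass to arbitrary stopping times. Part (2) is the central step of the paper.

**Proposition 4.4.** *Let $\nu\in\mathcal T^t$.*

*(1) $\mathcal Z_\nu\in L^1(\mathbb P)$ and $\mathbb E_{\mathbb P}[\mathcal Z_\nu]\le V_t(\omega,\mathbb P)$.*

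*(2) If $\mathcal Y<\mathcal Z$ on $[t,\nu)$ along every path, then $\overline Z_t(\omega)\le\mathbb E_{\mathbb P}[\mathcal Z_\nu]$.*

## 5 Robust Optimal Stopping

Let $\mathscr L_t$ be the set of Borel functions $\xi$ on $\Omega$ such that $\xi^{t,\omega}\in L^1(\mathbb P)$ for all $\omega$ and all $\mathbb P\in\mathcal P(t,\omega)$. Define

$$
\underline{\mathscr E}_t[\xi](\omega):=\inf_{\mathbb P\in\mathcal P(t,\omega)}\mathbb E_{\mathbb P}[\xi^{t,\omega}]\quad(\xi\in\mathscr L_t),\qquad
\tau^*:=\inf\{t\in[0,T]:\overline Z_t=Y_t\}.
$$

**Theorem 5.1.** *Assume (Y), (P0)–(P2) and Assumptions 4.1 and 4.2. Then $\tau^*\in\mathcal T$. For all $\gamma\in\mathcal T$ and $(t,\omega)\in[0,T]\times\Omega$, we have $\overline Z_\gamma\in\mathscr L_t$ and*

$$
\overline Z_{\gamma\wedge t}(\omega)\ge\underline{\mathscr E}_t\big[\overline Z_\gamma\big](\omega),\qquad
\overline Z_{\tau^*\wedge\gamma\wedge t}(\omega)=\underline{\mathscr E}_t\big[\overline Z_{\tau^*\wedge\gamma}\big](\omega).
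\tag{5.1}
$$

*Moreover, (1.1) holds.*

The dynamic programming principle is not needed for the proof. It comes out as a by-product, with equality at random horizons; compare [1, Propositions 4.1 and 4.3].

**Corollary 5.1.** *Given $(t,\omega)$ and $\nu\in\mathcal T^t$, set $R_\tau:=\mathbf 1_{\{\tau<\nu\}}\mathcal Y_\tau+\mathbf 1_{\{\tau\ge\nu\}}\mathcal Z_\nu$. Then*

$$
\overline Z_t(\omega)=\inf_{\mathbb P\in\mathcal P(t,\omega)}\sup_{\tau\in\mathcal T^t}\mathbb E_{\mathbb P}[R_\tau]=\sup_{\tau\in\mathcal T^t}\inf_{\mathbb P\in\mathcal P(t,\omega)}\mathbb E_{\mathbb P}[R_\tau].
$$

**Remark 5.1.** Theorem 5.1 of [1] has the same conclusions and two further hypotheses. The $\mathbb P$-augmentation of $\mathbf F^t$ must be right-continuous for every $\mathbb P\in\mathcal P(t,\omega)$. If $Y$ is unbounded above, there must also be a constant $L$ such that, for all $t_1\le t_2$ and all $\omega$,

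$$
Y_{t_2}(\omega)-Y_{t_1}(\omega)\le L+\sup_{r\le t_1}|Y_r(\omega)|+\rho_1\Big(\sup_{r\in[t_1,t_2]}|\omega(r)-\omega(t_1)|\Big).
\tag{5.2}
$$

## 6 Example: Lipschitz Paths

This example shows that neither hypothesis in Remark 5.1 follows from ours. It is not used elsewhere.

Let $d=1$ and $Y_t=t|B_t|$. Let $\mathcal P(t,\omega)$ consist of all probabilities on $\Omega^t$ carried by the $1$-Lipschitz paths. Then (Y) holds with $\rho_0(\delta)=T\delta$, and (P0) and (P1) are clear. For (P2), take

$$
\widehat{\mathbb P}(A):=\mathbb P(A\cap A_0)+\sum_{j=1}^\lambda\int_{A_j}\mathbb P_j\{y:x\otimes_s y\in A\}\,\mathbb P(dx).
$$

This satisfies (3.3) because $\tau^{s,x}\in\mathcal T^s$. Since the class does not depend on $\omega$, (3.2) gives Assumption 4.1 with $\rho_1=\rho_0$. Assumption 4.2 holds with $\rho_\alpha(\delta)=3T\delta$. So Theorem 5.1 applies.

However, $\mathcal P$ contains the even mixture of the two paths $r\mapsto\pm r$, whose augmented filtration is not right-continuous at $0$. Also, for $\omega(r)=a\min(3r/T,1)$, $t_1=T/3$ and $t_2=T$, condition (5.2) reads $2aT/3\le L+aT/3$. This fails for large $a$.

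## 7 Proofs

### 7.1 Proofs of the results in Section 4

**Proof of Proposition 4.1.** Fix $s\in[t,T]$ and $\varepsilon>0$. Take $\{\zeta_k\}\subset\mathcal T^s$ from Lemma A.1 and set $\sigma_k:=\zeta_k\circ\Pi^t_s\in\mathcal T^t_s$. Then $(\mathcal Y_{\sigma_k})^{s,x}=Y^{s,\omega\otimes_t x}_{\zeta_k}$. Whenever $\mathbb P^{s,x}\in\mathcal P(s,\omega\otimes_t x)$, the lemma therefore gives

$$
\mathcal Z_s(x)\le V_s(\omega\otimes_t x,\mathbb P^{s,x})=\sup_k\mathbb E_{\mathbb P^{s,x}}\big[(\mathcal Y_{\sigma_k})^{s,x}\big].
$$

Let $\eta_k$ be an $\mathcal F^t_s$-measurable version of $\mathbb E_{\mathbb P}[\mathcal Y_{\sigma_k}|\mathcal F^t_s]$. By Remark 3.1 (2), $\mathcal Y_s\le\mathcal Z_s\le\sup_k\eta_k$ a.s. Hence

$$
|\mathcal Z_s|\le\mathbb E_{\mathbb P}[\mathcal Y_*\,|\,\mathcal F^t_s]\quad\text{a.s.}
\tag{7.1}
$$

Let $K$ be the first $k$ with $\eta_k\ge\mathcal Z_s-\varepsilon$, and put $K:=1$ on the null set where there is none. As $K$ is $\mathcal F^t_s$-measurable, $\tau_s:=\sigma_K$ belongs to $\mathcal T^t_s$, and

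$$
\mathcal Z_s\le\mathbb E_{\mathbb P}[\mathcal Y_{\tau_s}\,|\,\mathcal F^t_s]+\varepsilon\quad\text{a.s.}
\tag{7.2}
$$

Now let $s$ range over the values of $\nu$. The first claim is (7.1) on each set $\{\nu=s\}$. For the second, $\tau:=\sum_s\mathbf 1_{\{\nu=s\}}\tau_s$ belongs to $\mathcal T^t$, and (7.2) gives

$$
\mathbb E_{\mathbb P}[\mathcal Z_\nu]\le\mathbb E_{\mathbb P}[\mathcal Y_\tau]+\varepsilon\le V_t(\omega,\mathbb P)+\varepsilon .
$$

Let $\varepsilon\to0$. ∎

**Proof of Proposition 4.2.** By (7.1), $M_{s,u}\in L^1(\mathbb P)$. It suffices to prove the case $s=t$, namely

$$
\overline Z_t(\omega)\le\mathbb E_{\mathbb P}[M_{t,u}].
\tag{7.3}
$$

Indeed, (7.3) at the point $(s,\omega\otimes_t x)$ says that $\mathcal Z_s(x)\le\mathbb E_{\mathbb P^{s,x}}[(M_{s,u})^{s,x}]$ whenever $\mathbb P^{s,x}\in\mathcal P(s,\omega\otimes_t x)$. Remark 3.1 (2) then gives the general case.

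Fix a rational $\delta>0$ and a dense sequence $\{x_j\}_{j\ge1}$ in $\Omega^t$. The sets $A_j:=O^u_\delta(x_j)\setminus\bigcup_{i<j}O^u_\delta(x_i)$ lie in $\mathcal F^t_u$ and partition $\Omega^t$. Choose $\mathbb P_j\in\mathcal P(u,\omega\otimes_t x_j)$ with $V_u(\omega\otimes_t x_j,\mathbb P_j)\le\mathcal Z_u(x_j)+\delta$. By (3.2) and Assumption 4.1,

$$
V_u(\omega\otimes_t x,\mathbb P_j)+\widehat\rho_0(\delta)\le\mathcal Z_u(x)+\varepsilon\quad\text{for }x\in A_j,
\tag{7.4}
$$

where $\varepsilon:=\delta+\rho_0(\delta)+\rho_1(\delta)+\widehat\rho_0(\delta)$.

Given $\lambda\in\mathbb N$, apply (P2) at time $u$ to $A_1,\dots,A_\lambda$ and $A_0:=\bigcup_{j>\lambda}A_j$, obtaining $\widehat{\mathbb P}$. For $\tau\in\mathcal T^t$, split $\mathbb E_{\widehat{\mathbb P}}[\mathcal Y_\tau]$ into three parts.

- On $A_0$, the two probabilities agree.
- On $A_0^c\cap\{\tau<u\}$, the integrand is $\mathcal F^t_u$-measurable, so $\widehat{\mathbb P}$ may again be replaced by $\mathbb P$.
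- On $A_0^c\cap\{\tau\ge u\}$, use (3.3) with $A=\{\tau\ge u\}$ and the stopping time $\tau\vee u$, followed by (7.4).

This gives

$$
\begin{aligned}
\mathbb E_{\widehat{\mathbb P}}[\mathcal Y_\tau]
&\le\mathbb E_{\mathbb P}\big[\mathbf 1_{A_0}\mathcal Y_\tau+\mathbf 1_{A_0^c}\big(\mathbf 1_{\{\tau<u\}}\mathcal Y_\tau+\mathbf 1_{\{\tau\ge u\}}\mathcal Z_u\big)\big]+\varepsilon\\
&\le\mathbb E_{\mathbb P}\big[\mathbf 1_{A_0}\mathcal Y_*+\mathbf 1_{A_0^c}M_{t,u}\big]+\varepsilon .
\end{aligned}
$$

The last line does not depend on $\tau$, so it bounds $V_t(\omega,\widehat{\mathbb P})$ and hence $\overline Z_t(\omega)$. As $\lambda\to\infty$, $A_0$ decreases to the empty set. Dominated convergence, followed by $\delta\to0$, yields (7.3). ∎

**Proof of Proposition 4.3.** Fix $\omega$ and $\alpha>\|\omega\|_{0,T}$. Let $t<s$ be so close that

$$
\delta:=(s-t)\vee\sup_{r\in[t,s]}|\omega(r)-\omega(t)|\le T,
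$$

and put $\eta:=\rho_1(\delta+2\|B^t\|_{t,s})$. Assumption 4.1 gives $|\mathcal Z_s-\overline Z_s(\omega)|\le\eta$. By (3.1), $\mathcal Y_r\le\mathcal Y_s+\eta\le\mathcal Z_s+\eta$ for $r\in[t,s]$. Thus

$$
\overline Z_s(\omega)-\eta\le\mathcal Z_s\le M_{t,s}\le\overline Z_s(\omega)+2\eta .
$$

Propositions 4.1 and 4.2 give

$$
\inf_{\mathbb P\in\mathcal P(t,\omega)}\mathbb E_{\mathbb P}[\mathcal Z_s]\le\overline Z_t(\omega)\le\inf_{\mathbb P\in\mathcal P(t,\omega)}\mathbb E_{\mathbb P}[M_{t,s}].
$$

By Assumption 4.2, $\mathbb E_{\mathbb P}[\eta]\le\rho_\alpha(\delta)$ for all these $\mathbb P$. So $|\overline Z_t(\omega)-\overline Z_s(\omega)|\le2\rho_\alpha(\delta)$. Finally, $\delta\to0$ as $s-t\to0$, because $\omega$ is uniformly continuous. ∎

**Proof of Proposition 4.4.** The case $t=T$ is trivial, so let $t<T$. For $n\in\mathbb N$, set $h:=(T-t)/n$ and $t_i:=t+ih$ for $0\le i\le n$.

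**(1)** Rounding $\nu$ up to this grid gives simple stopping times that converge to $\nu$ as $n\to\infty$. Apply Proposition 4.1 to them, and pass to the limit by continuity of $\mathcal Z$ and uniform integrability.

**(2)** *We first sum the prophet bound along the grid.* Put $X_0:=\mathcal Z_t$ and $X_i:=M_{t_{i-1},t_i}$ for $i\ge1$, so that $X_i\ge\mathcal Z_{t_i}$. Define

$$
\kappa:=\min\{i:\ t_i\ge\nu\ \text{ or }\ X_i>\mathcal Z_{t_i}\}\le n,\qquad\nu_n:=t_\kappa,\qquad\xi_n:=X_\kappa .
$$

The event $\{\kappa>i\}$ belongs to $\mathcal F^t_{t_i}$, and $X_i=\mathcal Z_{t_i}$ on it. Hence $\nu_n$ is a simple stopping time, and Proposition 4.2 gives

$$
\mathbb E_{\mathbb P}[\xi_n]-\overline Z_t(\omega)=\sum_{i=0}^{n-1}\mathbb E_{\mathbb P}\big[\mathbf 1_{\{\kappa>i\}}\big(M_{t_i,t_{i+1}}-\mathcal Z_{t_i}\big)\big]\ge0 .
\tag{7.5}
$$

*Next we show that $\xi_n\to\mathcal Z_\nu$ along every path.* Fix a path and let $w_n:=\sup_{|r-r'|\le h}|\mathcal Z_r-\mathcal Z_{r'}|$, which tends to $0$. For $i\ge1$,

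$$
\sup_{[t_{i-1},t_i]}\mathcal Y\ \le\ \mathcal Z_{t_i}+w_n-\inf_{[t,t_i]}(\mathcal Z-\mathcal Y).
\tag{7.6}
$$

Since $\mathcal Z\ge\mathcal Y$, it follows that $0\le\xi_n-\mathcal Z_{\nu_n}\le w_n$.

Clearly $t\le\nu_n\le\nu+h$. Let $s\in[t,\nu)$. The function $\mathcal Z-\mathcal Y$ is positive and lower semicontinuous on $[t,s]$, so it has a minimum $c>0$ there. Once $w_n\le c$, (7.6) shows that $X_i=\mathcal Z_{t_i}$ for all $t_i\le s$, and therefore $\nu_n>s$. Thus $\nu_n\to\nu$, and so $\xi_n\to\mathcal Z_\nu$.

Finally, $|\xi_n|\le|\mathcal Z_{\nu_n}|+\mathcal Y_*$, so $\{\xi_n\}$ is uniformly integrable by Proposition 4.1. Let $n\to\infty$ in (7.5). ∎

### 7.2 Proofs of the results in Section 5

**Proof of Theorem 5.1.**

**1)** The process $G:=\overline Z-Y$ is adapted, nonnegative, right-continuous and lower semicontinuous, and $G_T=0$. Along each path its zero set is closed and nonempty, so $\overline Z_{\tau^*}=Y_{\tau^*}$. Moreover,

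$$
\{\tau^*\le s\}=\Big\{\inf_{r\in[0,s]}G_r=0\Big\}=\Big\{\inf_{r\in([0,s]\cap\mathbb Q)\cup\{s\}}G_r=0\Big\}\in\mathcal F_s .
$$

The first equality uses lower semicontinuity and the second uses right-continuity. Hence $\tau^*\in\mathcal T$.

**2)** Fix $\gamma\in\mathcal T$ and $(t,\omega)$. The variable $\overline Z_\gamma$ is Borel, since $\overline Z$ is continuous and adapted. If $\gamma(\omega)\le t$, then $(\overline Z_\gamma)^{t,\omega}$ is the constant $\overline Z_{\gamma\wedge t}(\omega)$, so the first relation in (5.1) holds with equality.

Suppose that $\gamma(\omega)>t$. Then $\nu:=\gamma^{t,\omega}\in\mathcal T^t$, $(\overline Z_\gamma)^{t,\omega}=\mathcal Z_\nu$ and $\overline Z_{\gamma\wedge t}(\omega)=\overline Z_t(\omega)$. Proposition 4.4 (1) gives integrability and, after taking the infimum over $\mathbb P$,

$$
\underline{\mathscr E}_t\big[\overline Z_\gamma\big](\omega)\le\overline Z_t(\omega).
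$$

If in addition $\gamma\le\tau^*$ on $\Omega$, then $\mathcal Y<\mathcal Z$ on $[t,\nu)$, and Proposition 4.4 (2) gives the reverse inequality. Applying this to $\tau^*\wedge\gamma$ completes the proof of (5.1).

**3)** Take $t=0$ and $\gamma=T$ in the second relation of (5.1). Since $\overline Z_{\tau^*}=Y_{\tau^*}$,

$$
\inf_{\mathbb P\in\mathcal P}\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau]=\overline Z_0=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_{\tau^*}]\le\sup_{\tau\in\mathcal T}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau].
$$

The last term never exceeds the first, so (1.1) follows. ∎

**Proof of Corollary 5.1.** Let $\theta$ be the first time in $[t,T]$ at which $\mathcal Z=\mathcal Y$. As in step 1 above, $\theta\in\mathcal T^t$ and $\mathcal Z_\theta=\mathcal Y_\theta$. We have $R_\tau\le\mathcal Z_{\tau\wedge\nu}$ for every $\tau\in\mathcal T^t$, with equality for $\tau=\theta$. Proposition 4.4 therefore gives, for all $\mathbb P\in\mathcal P(t,\omega)$,

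$$
\sup_{\tau\in\mathcal T^t}\mathbb E_{\mathbb P}[R_\tau]\le V_t(\omega,\mathbb P),\qquad\mathbb E_{\mathbb P}[R_\theta]\ge\overline Z_t(\omega).
$$

So the inf-sup is at most $\overline Z_t(\omega)$ and the sup-inf is at least $\overline Z_t(\omega)$. Hence all three are equal. ∎

## A Appendix: A Technical Lemma

**Lemma A.1.** *For each $s\in[0,T]$ there is a sequence $\{\zeta_k\}\subset\mathcal T^s$ such that*

$$
\sup_{\zeta\in\mathcal T^s}\mathbb E_{\mathbb P}[X_\zeta]=\sup_k\mathbb E_{\mathbb P}[X_{\zeta_k}]
$$

*for every probability $\mathbb P$ on $\Omega^s$ and every right-continuous $\mathbf F^s$-adapted process $X$ with $\mathbb E_{\mathbb P}[X_*]<\infty$.*

**Proof.** Since paths are continuous, each $\mathcal F^s_r$ is generated by a countable algebra $\mathcal C_r$. Let $\{\zeta_k\}$ enumerate the countably many stopping times

$$
\zeta'(y)=\min\big(\{r_i:y\in C_i\}\cup\{T\}\big),
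\tag{A.1}
$$

where $m\ge0$, $r_1,\dots,r_m\in[s,T)\cap\mathbb Q$ and $C_i\in\mathcal C_{r_i}$.

Fix $\mathbb P$, $X$ and $\zeta\in\mathcal T^s$. We must show that $\mathbb E_{\mathbb P}[X_\zeta]\le\sup_k\mathbb E_{\mathbb P}[X_{\zeta_k}]$. The stopping times $(\lceil n\zeta\rceil/n)\wedge T$ tend to $\zeta$ from the right. By dominated convergence, we may thus assume that the values of $\zeta$ other than $T$ are finitely many rationals $r_1,\dots,r_m$.

Under a finite measure, every set in the $\sigma$-field generated by an algebra can be approximated in measure by sets of the algebra [6, §13, Theorem D]. Given $\varepsilon>0$, we can therefore choose $C_i\in\mathcal C_{r_i}$ with

$$
\sum_{i=1}^m\mathbb P\big(C_i\,\triangle\,\{\zeta=r_i\}\big)<\varepsilon .
$$

The corresponding $\zeta'$ in (A.1) satisfies $\mathbb P(\zeta'\ne\zeta)<\varepsilon$. Consequently

$$
\big|\mathbb E_{\mathbb P}[X_\zeta]-\mathbb E_{\mathbb P}[X_{\zeta'}]\big|\le2\,\mathbb E_{\mathbb P}\big[\mathbf 1_{\{\zeta'\ne\zeta\}}X_*\big],
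$$

which tends to $0$ with $\varepsilon$ because $X_*$ is integrable. ∎

## References

[1] E. Bayraktar and S. Yao, *On the robust optimal stopping problem*, SIAM J. Control Optim. 52 (2014), 3135–3175. Numbering follows arXiv:1301.0091.

[2] E. Bayraktar and S. Yao, *On the robust Dynkin game*, Ann. Appl. Probab. 27 (2017), 1702–1755.

[3] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential*, North-Holland, 1978.

[4] I. Ekren, N. Touzi and J. Zhang, *Optimal stopping under nonlinear expectation*, Stochastic Process. Appl. 124 (2014), 3277–3311.

[5] N. El Karoui, *Les aspects probabilistes du contrôle stochastique*, Lecture Notes in Math. 876, Springer, 1981, 73–238.

[6] P. R. Halmos, *Measure Theory*, Van Nostrand, 1950.

[7] T. P. Hill and R. P. Kertz, *A survey of prophet inequalities in optimal stopping theory*, Contemp. Math. 125 (1992), 191–207.

[8] I. Karatzas and I.-M. Zamfirescu, *Martingale approach to stochastic differential games of control and stopping*, Ann. Probab. 36 (2008), 1495–1527.

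[9] U. Krengel and L. Sucheston, *On semiamarts, amarts, and processes with finite value*, in Probability on Banach Spaces, Dekker, 1978, 197–266.

[10] M. Nutz and R. van Handel, *Constructing sublinear expectations on path space*, Stochastic Process. Appl. 123 (2013), 3100–3121.

[11] M. Nutz and J. Zhang, *Optimal stopping under adverse nonlinear expectation and related games*, Ann. Appl. Probab. 25 (2015), 2503–2534.

[12] M. Perninge, *A nonlinear Snell envelope representation for path-dependent controller-stopper games*, arXiv:2606.10494, 2026.

[13] M. Perninge, *Feedback stopping rules in path-dependent controller-stopper games*, arXiv:2607.22882, 2026.

[14] J. L. Snell, *Applications of martingale system theorems*, Trans. Amer. Math. Soc. 73 (1952), 293–312.

[15] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.
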